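# The Best Boundary for TopRank

Claude

*Autonomous unpublished manuscript*

## Abstract

TopRank declares one item better than another when their click difference crosses a boundary, and TopRank+ replaced the original boundary by an iterated-logarithm one. We ask which boundary is best. For $K\ge4$ positions, $L\ge3K$ items and a long horizon $n$, we show that every boundary has worst-case regret of order at least $\sqrt{K^3Ln\log n}$. We also determine the leading constant up to a factor $1+O(K^{-1/2})$. To this precision, the iterated-logarithm boundary gains a factor $\sqrt2$ over the original and is optimal among nondecreasing boundaries. A boundary that waits for $\sqrt n$ observations gains another $\sqrt2$ and is optimal among all boundaries.

## 1. Introduction

In online learning to rank, a learner repeatedly displays $K$ of $L$ items and tries to collect as many clicks as the best list would. Zoghi et al. [3] treated a family of click models that contains the cascade and position-based models. Lattimore et al. [1] enlarged the family and introduced TopRank. They bounded its regret by $O(\sqrt{K^3Ln\log n})$ and proved a lower bound $\Omega(\sqrt{KLn})$ for all algorithms. Later algorithms have better guarantees under different assumptions [6, 7].

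De la Peña and Zou [2] kept the algorithm and changed its boundary, using the method of mixtures [4, 5]. Their bound has $\log\log n$ in place of $\log n$. It also has a term $\delta nKL^2$ and an unspecified constant depending on the confidence level $\delta$, so the net gain is unclear. A real gain is plausible: for two Gaussian arms, a suitable stopping boundary gives regret $O(\sqrt n)$ with no logarithm [8, 9].

We optimize the worst-case regret of TopRank over all boundaries. To our knowledge this question has not been studied, and no lower bound matching the upper bound of [1] was known even for the original boundary. We find that neither the logarithm nor the factor $K^3$ can be removed. The best boundary is not monotone, so it is not a mixture boundary.

Our upper bounds build on the regret decomposition of [1]. Our lower bounds use changes of measure in the manner of Lai and Robbins [11], and a version of the "combination lock" familiar from reinforcement learning. They exploit the fact that, as TopRank learns, it can begin to display lists that it had stopped displaying.

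## 2. TopRank

### 2.1. Algorithm

In round $t$ the learner chooses a permutation $A_t$, where $A_t(k)$ is the item at position $k$. It observes clicks $C_t\in\{0,1\}^L$, whose conditional law depends only on $A_t$. As in [1], clicks within a round may be dependent. Let $v(a,k)$ be the probability of a click at position $k$ of list $a$. Label the items so that their attractiveness satisfies $\alpha(1)>\dots>\alpha(L)>0$, and put $v_k^*=v(\mathrm{id},k)$. An *instance* satisfies the assumptions of [1, 2].

**Assumption 1.** $v(a,k)=0$ for $k>K$.

**Assumption 2.** The identity maximizes $\sum_kv(a,k)$.

**Assumption 3.** If $a(k)=i<j$ and $a'$ is $a$ with $i$ and $j$ exchanged, then $v(a,k)\ge\frac{\alpha(i)}{\alpha(j)}v(a',k)$.

**Assumption 4.** If $a(k)=k$, then $v(a,k)\ge v_k^*$.

The regret is $R_n=E\sum_{t\le n}\ell_t$, where $\ell_t=\sum_k(v_k^*-E_{t-1}v(A_t,k))$. A *boundary* is any function $b:\{1,2,\dots\}\to(0,\infty]$. It may depend on $n$, $K$ and $L$.

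---

**TopRank with boundary $b$**

Start with the empty graph on the items. In each round $t$:

1. Form blocks. The first block contains the unbeaten items. Remove it and repeat.
2. Display the blocks in order, shuffling each uniformly, and observe $C_t$.
3. Set $U_{tij}=C_{ti}-C_{tj}$ if $i,j$ share a block, and $U_{tij}=0$ otherwise. Let $S_{tij}=\sum_{t'\le t}U_{t'ij}$ and $N_{tij}=\sum_{t'\le t}|U_{t'ij}|$.
4. Add the edge "$i$ beats $j$" if $N_{tij}>0$ and $S_{tij}\ge b(N_{tij})$. Simultaneous edges are inserted in uniformly random order, skipping any that would close a cycle.

---

A pair *steps* when $U_{tij}\ne0$, and *crosses* when the criterion in line 4 is met. After a crossing the two items are joined by a path, so they never share a block again. An edge "$i$ beats $j$" is *wrong* if $i>j$.

### 2.2. Regret Analysis

Let $W_n(b)$ be the supremum of $R_n$ over all instances. For $\delta\in(0,1)$, the original boundary is
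$$b_\delta(N)=\sqrt{2N\log(c_0\sqrt N/\delta)},\qquad c_0=4\sqrt{2/\pi}/\operatorname{erf}(\sqrt2).$$
The Robbins–Siegmund boundary $\beta_\delta(N)$, on which [2] is based, is the solution $u$ of
$$\Psi(u,N):=\int_0^{e^{-e}}e^{\lambda u-\lambda^2N/2}\,dF(\lambda)=\frac1\delta,\qquad dF(\lambda)=\frac{d\lambda}{\lambda\log\frac1\lambda\,(\log\log\frac1\lambda)^2}.$$
Here $F$ is a probability measure. Like every mixture boundary, $\beta_\delta$ is nondecreasing. Define the *delayed boundary*
$$b^\dagger(N)=\begin{cases}\infty,&N<\sqrt n,\\ \beta_\delta(N)\ \text{ with }\delta=n^{-1/4}/\log n,&N\ge\sqrt n.\end{cases}$$
Finally, put
$$\Gamma(K,L)=\Big(KL-\frac{K(K+1)}2\Big)\sqrt{\frac{2K(L-K)}{L(L-1)}},$$
$$\Gamma_-(K,L)=\max_{2\le r\le K-2}\Big(1-\frac1r\Big)\Gamma(K-r-1,L-r-1).$$

**Theorem 1.** *Fix $K\ge4$ and $L\ge3K$. For each class $\mathcal B$ in the table, as $n\to\infty$,*
$$(\Gamma_-(K,L)-o(1))\sqrt{\kappa n\log n}\ \le\ \inf_{b\in\mathcal B}W_n(b)\ \le\ (\Gamma(K,L)+o(1))\sqrt{\kappa n\log n}.\tag{1}$$

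| Class $\mathcal B$ | $\kappa$ | Boundary giving the upper bound |
|---|---|---|
| $\{b_\delta:0<\delta<1\}$ | $2$ | $b_\delta$ with $\delta=n^{-1/2}$ |
| nondecreasing boundaries | $1$ | $\beta_\delta$ with $\delta=n^{-1/2}$ |
| all boundaries | $1/2$ | $b^\dagger$ |

We have $\Gamma\asymp\sqrt{K^3L}$, and $\Gamma_-/\Gamma\ge(1-\frac1r)(1-\frac{r+1}K)^2$ for each admissible $r$. Taking $r=2$ shows that this ratio is at least $1/32$. Taking $r=\lceil\sqrt K\rceil$ shows that it is $1-O(K^{-1/2})$. In particular, no choice of $\delta$ or of the constants in [2] gives worst-case expected regret $O(\sqrt{n\log\log n})$.

Below, constants $c,C$ and asymptotic notation may depend on $K$, $L$ and other fixed parameters. Define the *drift* $d_{tij}=E_{t-1}U_{tij}$, the step probability $q_{tij}=E_{t-1}|U_{tij}|$, and the *bias* $d_{tij}/q_{tij}$, with $0/0=0$. Let $D_{tij}$ and $Q_{tij}$ be the sums of $d$ and $q$ up to round $t$. We omit indices when they are clear.

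If $i<j$ share a block, then, as in [1, Lemma 1],
$$d_{tij}=E_{t-1}[v(A_t,k)-v(A_t',k)],\tag{2}$$
where $k$ is the position of $i$ and $A_t'$ has $i$ and $j$ exchanged. We call the bracket a *swap effect*. It is nonnegative by Assumption 3. Every list compatible with the blocks has probability at least $1/L!$, so its swap effect is at most $L!\,d_{tij}$.

**Lemma 1.** *Let $w\ge1$. Under any law of the process, with probability at least $1-Ce^{-w^2/8}\log n$, all pairs satisfy*
$$|S-D|+|N-Q|\le C(w\sqrt N+w^2)\quad\text{in all rounds }t\le n.\tag{3}$$

*Proof.* Both differences are martingales with increments bounded by $2$ and predictable variance at most $Q$. By Freedman's inequality [10], each reaches absolute value $x$ while $Q\le y$ with probability at most $2\exp(-x^2/(2y+4x/3))$. Apply this on $Q\le1$ and on dyadic ranges of $Q$. Both differences are then at most $w\sqrt Q+w^2$, which also gives $Q\le2N+3w^2$. ∎

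Let $\Pi=\{(i,j):i\le K,\ i<j\}$ and $p^*=\frac{2K(L-K)}{L(L-1)}$, so that $\Gamma=|\Pi|\sqrt{p^*}$. The first part of the next lemma is from [1].

**Lemma 2.** *If there is no wrong edge at the start of round $t$, then $\ell_t\le\sum_\Pi d_{tij}$. If every wrong edge joins a pair whose swap effects are all at most $\gamma$, then $\ell_t\le\sum_{i<j}d_{tij}+KL\gamma$.*

*Proof.* Take a block $P$ with first position $f\le K$. Let $i\le f$ be the best item outside the earlier blocks. A possibly empty chain of edges leads from some $i'\in P$ to $i$.

Suppose $a(k)=i'$ with $f\le k\le K$. Exchange the occupant of position $k$ successively along this chain, and then with item $k$. Only wrong edges can raise $v(\cdot,k)$, each by at most $\gamma$. Assumption 4 therefore gives $v(a,k)\ge v_k^*-L\gamma$.

Item $i'$ is placed uniformly in its block. So the regret on the positions of $P$ is at most $\sum_{j\in P}d_{ti'j}$, plus $L\gamma$ per displayed position. The terms with $j<i'$ are nonpositive. Without wrong edges, $i'=i\le K$. ∎

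**Lemma 3.** $\sum_\Pi q_{tij}\le|\Pi|p^*+C\sum_{i<j}d_{tij}$.

*Proof.* Put $d=\sum_{i<j}d_{tij}$ and $J=K(2L-K-1)/(L-1)\ge5K/3$. Then $|\Pi|p^*=JK(L-K)/L\ge K^2$.

Let the block containing position $K$ have $m$ items and $u$ displayed positions. Earlier blocks contribute at most $(K-u)^2/4$ steps, and later blocks contribute none. If $m<2u$, the total is at most $(K-u)^2/4+u^2\le K^2$.

Suppose $m\ge2u$, and condition on the arrangement of the other blocks. Exchanging the item at position $k$ with another item of the block changes $v(\cdot,k)$ by at most $L!\,d$. These exchanges generate all rearrangements of the block. Hence $v(\cdot,k)=v_k+O(d)$ for some $v_k\in[0,1]$.

Let $i,j$ lie in the block. If $C_{tj}=1$ and $C_{ti}=0$, then either $j$ is clicked and $i$ is hidden, or both are displayed and $i$ is not clicked. Summing over the $u$ displayed positions, the probability is at most
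$$\sum_k\frac{(m-u)v_k+(u-1)(1-v_k)}{m(m-1)}+O(d)\le\frac{u(m-u)}{m(m-1)}+O(d).$$
If the block contains $g$ of the best $K$ items, it contains $g(2m-g-1)/2$ pairs of $\Pi$. Since $g(2m-g-1)/(m-1)\le J$, it contributes at most $Ju(L-u)/L+O(d)$. Finally,
$$|\Pi|p^*-\frac{Ju(L-u)}L=\frac{J(K-u)(L-K-u)}L\ge\frac{(K-u)^2}4.\qquad∎$$

## 3. Method of Mixtures

This section proves the upper bounds in (1).

**Error probability.** For $i<j$ and $\lambda>0$, the process $\exp(\lambda S_{tji}-\lambda^2N_{tji}/2)$ is a supermartingale, because $d_{tji}\le0$ and $\cosh\lambda\le e^{\lambda^2/2}$. So is its mixture $\Psi(S_{tji},N_{tji})$. By the maximal inequality, $\beta_\delta$ and $b^\dagger$ produce a wrong edge with probability at most $\delta L^2$. The same holds for $b_\delta$ by [1, Lemmas 2 and 3].

**Height.** Let $n^{-1}\le\delta\le n^{-1/4}$ and $\sqrt n\le N\le n$. Fix $\eta>0$ and put $\lambda_0=\sqrt{2\log(1/\delta)/N}$. The interval $[\lambda_0,(1+\eta)\lambda_0]$ has $F$-measure at least $c/\log^2n$. At $u=(1+\eta)\lambda_0N$, the integrand of $\Psi$ is at least $\delta^{-1-2\eta}$ on this interval. Hence $\beta_\delta(N)\le(1+o(1))\sqrt{2N\log(1/\delta)}$.

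A pair stops at its first crossing, and $|S|\le N$. So each boundary in the table guarantees
$$|S_{tij}|\le(1+o(1))\sqrt{\kappa N_{tij}\log n}+\sqrt n+1.\tag{4}$$
Thus $ED_{nij}=ES_{nij}=o(n)$, and Lemma 3 gives $\sum_\Pi EN_{nij}\le(1+o(1))|\Pi|p^*n$. By (4) and Cauchy–Schwarz,
$$E\sum_\Pi D_{nij}\le(\Gamma+o(1))\sqrt{\kappa n\log n}.\tag{5}$$
When $\delta=n^{-1/2}$, wrong edges cost at most $\delta nKL^2=O(\sqrt n)$. Lemma 2 and (5) prove the first two upper bounds.

**The delayed boundary.** Put $\gamma=n^{-1/4}\log n$ and $N_0=\lceil\sqrt n\rceil$. Consider a pair $i<j$ with some swap effect above $\gamma$. There is a single block in the first $N_0$ rounds, so $D_{tij}\ge N_0\gamma/L!$ for all $t\ge N_0$.

Apply Lemma 1 with $w=4\sqrt{\log n}$. Outside an event of probability $O(1/n)$, if $N_{tij}$ reaches $N_0$, then at that time
$$S_{tij}\ge cn^{1/4}\log n-Cn^{1/4}\sqrt{\log n}\ge b^\dagger(N_0).$$
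Such a pair therefore never receives a wrong edge.

Let $\nu$ be the first round in which a wrong edge is added. By Lemma 2, the regret exceeds the left side of (5) by at most
$$O(1)+\sum_{i<j}E\big[(S_{nij}-S_{\nu ij})1\{\nu<n\}\big]+nKL\gamma\Pr(\nu<n).$$
This is $O(\sqrt n)$, by (4) and $\Pr(\nu<n)\le L^2n^{-1/4}/\log n$. The third upper bound follows. ∎

## 4. Limits of Refinement

We now prove the lower bounds. Fix boundaries $b=b_n$ with
$$W_n(b)\le C\sqrt{n\log n},\tag{6}$$
since otherwise there is nothing to prove.

It suffices to construct click laws that satisfy Assumption 1 and the following conditions for $k\le K$:

- $v_k^*>0$ and $v(a,k)\le v_k^*$, with equality when $a(k)=k$;
- exchanging $a(k)$ with a larger label does not raise $v(a,k)$.

Indeed, delete a click on item $i$ at position $k$ independently with probability $\eta i/v_k^*$. The new click probabilities are at most $v_k^*-\eta a(k)$, with equality when $a(k)=k$. This gives Assumptions 2 and 4. Assumption 3 holds with $\alpha(i)=1-\eta i$, since $v_k^*\le1$. For fixed $n$, the regret converges as $\eta\to0$.

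### 4.1. Properties of a good boundary

Put
$$M=\lfloor n^{0.95}\rfloor,\qquad \zeta=(\log n)^{-1/8},\qquad T(s)=\min\{N:b(N)\le sN\}.$$
Call a run *regular* if (3) holds with $w=(\log n)^{1/4}$. This has probability $1-o(1)$.

**Lemma 4.**

*(a) If $N\le M$ and $b(N)\le N$, then $b(N)\ge c\sqrt{N\log n}$.*

*(b) If $n^{-0.4}\le s\le1$, then $T(s)\le C\sqrt{n\log n}/s$.*

*(c) Some $s\in[(1+\zeta)n^{-0.4},n^{-0.3}]$ satisfies $T(s/(1+\zeta))=(1+o(1))T((1+\zeta)s)$.*

*Proof.* Under $P_\Delta$, let displayed items be clicked independently with probability $1/2$, except that position 1 has probability $1/2-\Delta$ when $a(1)\ne1$.

(a) Let $\varphi$ be the probability that a simple symmetric random walk reaches $b$ within $M$ steps. Under $P_0$ and until the first edge, a given pair follows such a walk at an independent, constant step rate. So an edge appears within $CM$ rounds with probability at least $\varphi/2$. By symmetry, item 1 is beaten by then with probability at least $\varphi/(2L)$.

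Take $\Delta=M^{-1/2}$. Over these rounds, $E_0[dP_0/dP_\Delta]\le(1-4\Delta^2)^{-CM}=O(1)$. By Cauchy–Schwarz, item 1 is beaten under $P_\Delta$ with probability at least $c\varphi^2$. Each later round then costs $\Delta$, so (6) gives $\varphi\le n^{-0.01}$. For $0\le x\le N$, the walk is at least $x$ at step $N$ with probability at least $ce^{-Cx^2/N}$. This proves (a).

We record a consequence. A crossing requires $b(N)\le N$. For such $N\le M$, part (a) gives $N\ge c\log n$ and, on a regular run,
$$|S-D|+|N-Q|=o(\zeta\,b(N)).\tag{7}$$
Hence a pair whose bias never exceeds $\mu\ge0$ can cross at $N\le M$ only if
$$c\sqrt{N\log n}\le b(N)\le(1+o(1))\mu N.\tag{8}$$
In particular, no such crossing is wrong.

(b) Take $\Delta=cs$, so that all biases are at most $s/2$ while there is one block. By (8), a regular run has one block for at least $\min(T(s),M)$ rounds. Each costs at least $\Delta/2$. Since $sM\gg\sqrt{n\log n}$, the claim follows from (6).

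(c) The range $[n^{-0.4},n^{-0.3}]$ contains at least $c\zeta^{-1}\log n$ consecutive intervals with endpoint ratio $(1+\zeta)^2$. On this range, $\log T$ is monotone with values in $[0,\log n]$. So it changes by $O(\zeta)$ on one of the intervals. Take the geometric midpoint of that interval. ∎

### 4.2. A hard instance

The instance hides the order of most items for a fraction $\xi$ of the horizon, and then reveals it one item at a time. A low boundary makes costly errors while the order is hidden. A high boundary must afterwards be climbed separately by each relevant pair.

Fix $2\le r\le K-2$ and $\theta,\xi\in(0,1)$. Put $h=r+1$, $K'=K-h$ and $L'=L-h$. Positions $1,\dots,h$ form the *head*, and positions $h+1,\dots,K$ form the *tail*. Let $X=\{1,\dots,r\}$, $y=r$ and $z=r+1$. The remaining $L'$ items form the *pool*.

Take $s$ from Lemma 4(c), and set
$$T_*=T((1+\zeta)s),\qquad\rho=\frac{rT_*}{4\xi n}.$$
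By Lemma 4, $cn^{0.6}\le T_*\le n^{0.91}$. Let $\gamma$ be $0$ or $n^{-1/4}/\log n$. If $b$ is nondecreasing, we also allow $\gamma=1/\log n$.

By default, all head clicks equal one Bernoulli$(1/r)$ variable $Z$. Tail clicks are Bernoulli$(\theta)$, independent of each other and of the head. There are three exceptions.

**(E1)** If the head contains $X$ and a pool item, that pool item is not clicked. If the head contains $X$ and $a(1)=z$, the only head click is on one uniformly chosen item of $X$.

**(E2)** Suppose $a(2),\dots,a(r)\in X$ and $a(h)=z$. Then $(Z,C_{a(1)})$ equals $(1,0)$ with probability $\rho(1+\sigma)$ and $(0,1)$ with probability $\rho(1-\sigma)$. Otherwise the two agree. Here $\sigma=2s$ if $a(1)\ge y$, and $\sigma=0$ if not.

**(E3)** Suppose the head consists of $X\setminus\{y\}$ followed by $z,y$. If the first tail position $k$ with $a(k)\ne k$ is $h+i$, its click probability is lowered by $\gamma_i=\gamma(\log n)^{1-i}$.

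Each rule lowers $v(a,k)$ only when $a(k)>k$. Exchanging that item with a larger label preserves the reduction, with one exception: exchanging $y$ with $z$ in (E2) increases it, by (E1). So the two required conditions hold.

Call the graph *ready* if $z$ beats every pool item, one item of $X\setminus\{y\}$ beats $z$, and all other edges go from $X$ to the pool. The blocks are then $X$, $\{z\}$ and the pool, so (E3) cannot apply. Each pool pair has zero drift and step probability
$$p=\frac{2\theta K'(L'-K')+2\theta(1-\theta)K'(K'-1)}{L'(L'-1)}.$$
Let $c_1=1/(rL!)$, $T_0=T(c_1/2)$ and $t_0=\lceil2LT_0/c_1\rceil$. By Lemma 4, $c\log n\le T_0\le C\sqrt{n\log n}$.

**Lemma 5.** *With probability at least $1-1/r-o(1)$, the following event $\mathcal G$ occurs. The graph is ready after round $t_0$. In a round $\tau=(\xi+o(1))n$, item $y$ is beaten by one or more items of $X$. No other edge is added within $X\cup\{z\}$ after round $t_0$.*

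On $\mathcal G$, the first two blocks after round $\tau$ are $X\setminus\{y\}$ and $\{y,z\}$. The head required by (E3) then appears with probability $1/2$ in every round.

*Proof.* Except in Step 4, we argue on a regular run.

*Step 1: by round $t_0$ there is no wrong edge, and no edge within $X$ or within the pool.* Wrong edges are excluded by (8). Swap effects within $X$ come only from (E2). They are at most $4\rho s$ and arise in lists where the pair steps with probability $2\rho$. So these pairs have bias $O(s)$, and (8) excludes a crossing because $s^2t_0\to0$.

Swap effects within the pool come only from (E3), in lists where the pair steps with probability at least $c$. So a pool pair collects drift $O(\gamma\min(Q,t_0))$ in the first $t_0$ rounds. We claim that
$$\gamma\min(Q,t_0)=o(b(N))\quad\text{whenever}\quad c\sqrt{N\log n}\le b(N)\le N.\tag{9}$$
For $\gamma\le n^{-1/4}/\log n$, this follows from $\gamma^2t_0\to0$. If $b$ is nondecreasing, the inequality $b(N)>c_1N/2$ for $N<T_0$ gives $b(N)\ge c\min(N,t_0)$ for all $N$. Then (9) follows from $\gamma\to0$. Together, (7) and (9) exclude a crossing.

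*Step 2: the pool leaves the first block before $z$ does.* Suppose that $(x,z)$, with $x\in X$, crosses in a round $t\le t_0$ in which a pool item $j$ is still in the first block. Then $X\cup\{z,j\}$ has been in that block throughout.

Under the default clicks, $(x,j)$ and $(x,z)$ have equal step probabilities and zero drift. Rule (E1) adds positive steps to both, at a rate $h$ times larger for $(x,j)$. The other rules change these rates by $o(1)$. So there are $V\ge0$ and $G\ge ct$ such that, up to errors $o(t)$,
$$(N_{txj},S_{txj})=(V+G,\ G),\qquad(N_{txz},S_{txz})=(V+G/h,\ G/h).$$

The bias of $(x,j)$ has been at most $1-c$ throughout, because a negative step has probability at least $c$ when $j$ is in the head and $x$ is not. Consider the earlier round in which the step count of $(x,j)$ reached $N_{txz}$. Its sum was then at least
$$G-(1-c)(1-1/h)G-o(t)>S_{txz}.$$
So $(x,j)$ had already crossed, a contradiction.

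*Step 3: by round $t_0$, item $z$ is beaten and beats every pool item.* Until then, by Steps 1 and 2, either $(1,z)$ or some pair $(z,j)$ with $j$ in the pool shares a block. Whenever such a pair shares a block, (E1) supplies a compatible list with swap effect $1/r$. Its drift and bias are then at least $c_1$. By (7), it crosses within $T_0$ steps, so it shares a block for at most $2T_0/c_1$ rounds. There are fewer than $L$ such pairs.

*Step 4: one item beats $z$, and it is $y$ with probability at most $1/r+o(1)$.* When $z$ is beaten, the first block is $X\cup\{z\}$. In that configuration at most one pair $(x,z)$ steps per round, so exactly one item beats $z$.

Replacing $\sigma$ by $0$ changes the law of the first $t_0$ rounds by $o(1)$ in total variation, since the relative entropy is $O(s^2t_0)$. After this replacement, the law of the click vector is invariant under permutations of $X$ as long as $X$ lies in one block. Rule (E3) respects this invariance, because all items of $X$ have equal clicks when it applies. So each item of $X$ is equally likely to be the sole item that beats $z$ while $X$ is in one block.

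*Step 5: the time $\tau$.* Once the graph is ready, each pair within $X$ steps with probability $4\rho/r=T_*/(\xi n)$. The pairs $(x,y)$ have bias $s$, so $D=sQ+O(st_0)$ for them. By (8), they cannot cross before $N\ge cn^{0.6}$. From then on, (7) gives
$$S=(1+o(\zeta))sN+o(\zeta\,b(N))\quad\text{whenever }b(N)\le N.$$
Hence they cannot cross before $N=T_*$, and must cross by $N=T(s/(1+\zeta))=(1+o(1))T_*$. The first crossing therefore occurs in round $(\xi+o(1))n$.

The other pairs within $X$ have zero drift and make $O(T_*)\le M$ steps in total, so they never cross. After $\tau$, items $y$ and $z$ always receive equal clicks. ∎

### 4.3. The boundary must be high

**Lemma 6.** *Fix $\xi_0<1$ and $\varepsilon>0$. The following bounds hold uniformly in $N$.*

*(a) $b(N)^2\ge(\frac12-o(1))N\log n$ for $n^{0.9}\le N\le\xi_0pn$.*

*(b) If $b$ is nondecreasing, then $b(N)^2\ge(1-o(1))N\log n$ for $n^\varepsilon T_0\le N\le\xi_0pn$.*

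*Proof.* Use the instance above with $\xi\in(\xi_0,1)$, and write $P_\gamma$ for its law. Let $u=h+1$ be the best pool item. Let $\mathcal E$ be the event that $\mathcal G$ holds and a pool item beats $u$ by round $\tau$. On $\mathcal E$, item $u$ never again occupies position $h+1$, so each round after $\tau$ costs at least $\gamma/2$. For $\gamma>0$, (6) gives
$$P_\gamma(\mathcal E)\le C\gamma^{-1}\sqrt{\log n/n}.\tag{10}$$

We bound this probability from below by tilting. Let $t_0\ll N\le\xi_0pn$, and let $\lambda\to0$ with $\lambda^2N\asymp\log n$. If the graph is ready after round $t_0$, multiply the law of each later round by $1+\lambda U_{t,u+1,u}$. Stop when a new edge appears or the pair $(u+1,u)$ has made $N$ steps. Call the resulting law $\tilde P$.

In tilted rounds, this pair has step probability $p$ and bias $\lambda$. The pool clicks are exchangeable before tilting, so every other pool pair has step probability $p+O(\lambda)$ and drift $0$ or $\pm\lambda p/2$. The head is unaffected, so $\tilde P(\mathcal G)\ge\frac12-o(1)$. On a $\tilde P$-regular run in $\mathcal G$, the tilt ends before $\tau$.

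Let $S'$ and $N'$ be the increments of the tilted pair over the tilted rounds. On such a run $S'=\lambda N'+O(w\sqrt N)$, and so
$$\log\frac{d\tilde P}{dP_\gamma}=\lambda S'-\frac{\lambda^2N'}2+O(\lambda^3N)\le\frac{\lambda^2N}2+o(\log n).\tag{11}$$

(a) Suppose $b(N)^2\le\kappa_1N\log n$ along a subsequence, where $\kappa_1<\kappa_2<\frac12$. Take $\gamma=0$ and $\lambda^2=\kappa_2\log n/N$. If the tilted pair completes $N$ steps, its sum is $(1+o(1))\lambda N>b(N)$. So on a regular run in $\mathcal G$, some pool edge appears before $\tau$. When $\gamma=0$, the pool items are exchangeable. Hence (11) gives
$$P_0(\mathcal E)\ge n^{-\kappa_2/2-o(1)}.$$

Now take $\gamma=n^{-1/4}/\log n$. The conditional probability of $\mathcal E$ given the first $t_0$ rounds does not depend on $\gamma$. This is because (E3) is inactive between $t_0$ and $\tau$ and never affects head clicks. Over the first $t_0$ rounds, every fixed moment of $dP_0/dP_\gamma$ under $P_\gamma$ is at most $(1+O(\gamma^2))^{t_0}=O(1)$. Hölder's inequality gives $P_\gamma(\mathcal E)\ge c_\eta P_0(\mathcal E)^{1+\eta}$ for every fixed $\eta>0$. For small $\eta$, this contradicts the bound $n^{-1/4+o(1)}$ in (10).

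Part (a) extends Lemma 4(a), and hence (7), to all $N\le\xi_0pn$, for any fixed $\xi_0<1$.

(b) Suppose $b(N_1)^2\le\kappa_1N_1\log n$ along a subsequence, with $\kappa_1<1$ and $N_1$ in the stated range. Let $N\le N_1$ minimize $b(N)/N$, and call the minimum $\mu$. The extension of Lemma 4(a) gives $N\ge cN_1\gg t_0$ and $\mu^2N\asymp\log n$. Take $\gamma=1/\log n$ and $\lambda=(1+\eta)\mu$, where $0<\eta\le\frac12$ and $(1+\eta)^2\kappa_1<1$.

Consider a $\tilde P$-regular run in $\mathcal G$. During the tilt, any other pool pair has a step count $\bar N\le(1+o(1))N$. Minimality and monotonicity give
$$b(\bar N)\ge\mu\min(\bar N,N)\ge(1-o(1))\mu\bar N.$$
Its bias in tilted rounds is at most $(\frac34+o(1))\mu$ in absolute value. By (7) and (9), it cannot cross. The same estimates show that $(u+1,u)$ crosses within $N$ steps. So $\mathcal E$ occurs, and (11) gives
$$P_\gamma(\mathcal E)\ge n^{-(1+\eta)^2\kappa_1/2-o(1)}.$$
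This contradicts the bound $n^{-1/2+o(1)}$ in (10). ∎

For each class in Theorem 1, it follows that
$$b(N)^2\ge(\kappa-o(1))N\log n\quad\text{for }cn\le N\le\xi_0pn.\tag{12}$$
Only the class $\{b_\delta\}$ needs a further argument. If $\delta\le n^{-1/2}$, then (12) is immediate. Otherwise $T_0=O(\log n)$, and Lemma 6(b) at $N=\lceil n^{2\varepsilon}\rceil$ gives $2\log(1/\delta)\ge(1-2\varepsilon-o(1))\log n$. Letting $\varepsilon\to0$ gives (12) with $\kappa=2$.

### 4.4. The cost of a high boundary

Take $\gamma=n^{-1/4}/\log n$ and any fixed $\xi<1$. Consider a regular run in $\mathcal G$. By (9) and the extension of (7), no pool edge appears by round $\tau$.

During the next $\lceil n^{0.9}\rceil$ rounds, every pool pair has step count $(\xi+o(1))pn$. Put $B=\sqrt{\kappa\xi pn\log n}$. By (3) and (12), a pool pair can cross in this window only after collecting drift at least $(1-o(1))B$ within it. In particular, no wrong edge appears.

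Let $\Lambda$ be the sum of $\ell_t$ over the window. We claim that
$$\Lambda\ge(1-o(1))B\sum_{i=1}^{K'}(L'-i).\tag{13}$$
We may assume $\Lambda\le L^2B$. Renumber the pool items and their blocks from 1. The *level* of a round is the least $i\le K'$ such that pool block $i$ is not $\{i\}$, or $K'+1$ if there is none. Since no edge is wrong, the level never decreases.

At level $i\le K'$, pool block $i$ contains item $i$ and at least one other item. Rule (E3) and identity (2) give three facts:

1. $\ell_t\ge\gamma_i/4$.
2. $\sum_{j>i}d_{tij}\le\ell_t$, since $d_{tij}$ is at most the expected reduction applied to item $j$.
3. If $i<i'<j$, then $d_{ti'j}\le\gamma_i/\log n\le4\ell_t/\log n$, since tail position $h+i$ treats $i'$ and $j$ alike.

Since $\gamma_{K'}n^{0.9}\gg B$, the first fact shows that level $K'+1$ is reached within the window.

Consider the moment when the level first exceeds $i$. Every pool item $j>i$ is then beaten by some $i'$ with $i\le i'<j$. By the third fact, a pair $(i',j)$ with $i'>i$ has collected drift at most $4\Lambda/\log n=o(B)$. Hence $i'=i$. Likewise, $(i,j)$ collected only $o(B)$ at levels below $i$, so it collected at least $(1-o(1))B$ at level $i$. By the second fact, level $i$ costs at least $(1-o(1))(L'-i)B$. Summing over $i$ proves (13).

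Lemma 5 and (13) give
$$W_n(b)\ge\Big(1-\frac1r-o(1)\Big)\Big(K'L'-\frac{K'(K'+1)}2\Big)\sqrt{\kappa\xi pn\log n}.$$
Let $n\to\infty$, then $\xi,\theta\to1$, and maximize over $r$. This completes the proof of Theorem 1. ∎

**Remark.** The lower bound is specific to TopRank, as the standard semi-bandit method [12, 13] shows. Run entropic mirror descent on the $K\times L$ matrix $x_t$ of position–item marginals, with loss estimates $\hat g_t(k,i)=1\{A_t(k)=i\}(1-C_{ti})/x_t(k,i)$. Against the identity list $x^*$, its usual guarantee is
$$\sum_t\langle x_t-x^*,\hat g_t\rangle\le\frac{K\log L}\eta+\frac\eta2\sum_t\langle x_t,\hat g_t^2\rangle.$$
By Assumption 4, the left side has expectation at least $R_n$. The last sum has expectation at most $KLn$. Optimizing $\eta$ gives $R_n\le K\sqrt{2Ln\log L}$.

## 5. Conclusion

The order $\sqrt{K^3Ln\log n}$ is tight for TopRank, and no boundary improves it. For large $K$, the worst-case regrets of the best-tuned original, iterated-logarithm and delayed boundaries stand in the ratio $2:\sqrt2:1$. The delay helps because, after $\sqrt n$ uniform rounds, the mistakes that remain likely cost only about $n^{-1/4}$ per round. The test can then tolerate more of them.

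Our results are asymptotic in $n$ for fixed $K$ and $L$, and the error terms involve $L!$. The hard instances use the generality of Assumptions 1–4, so the best boundary for the cascade or position-based model alone may differ. Closing the gap between $\Gamma_-$ and $\Gamma$ for small $K$ also remains open.
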